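\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
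\newcommand{\Om}{\mathbf\Omega}\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\Del}{\mathbf\Delta}\newcommand{\Lam}{\mathbf\Lambda}
\newcommand{\bXi}{\mathbf\Xi}
\newcommand{\cM}{\mathcal M}\newcommand{\cF}{\mathcal F}\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}\newcommand{\cV}{\mathcal V}\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}

\title{\textbf{Orienting One Edge Can Take Nearly $rp$ Samples in Structural Equation Models with Latent Confounders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear structural equation model with latent confounders, the precision matrix of the observed variables is sparse plus low-rank.
For $p$ observed variables, $r$ confounders, $s$ nonzero entries in the sparse part and signal strength $\epsilon$, Yu and Honorio state that $n\gtrsim\epsilon^{-2}\max\{s\log p,\,rp\}$ samples recover the causal graph.
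This bound counts every parameter of the model, and so it looks wasteful.
We determine, up to logarithmic factors, how far it can be improved when the two parts are assumed to be transversal.
The term $rp$ is necessary.
Orienting a single edge can require order $rp/(\epsilon^2\log^5p)$ samples, even if the rest of the graph is known, all noise variances equal one, and the precision matrix is close to the identity.
For a large constant degree $d$, the sample complexity is $r^{1-\Theta(1/\log d)}p/\epsilon^2$, which can be nearly quadratic in $p$.
The term $s\log p$ can be dropped for graph recovery.
If weak edges are allowed, however, it is necessary up to logarithms for estimating even one entry of the sparse part.
\end{abstract}

\section{Introduction}

Causal graphs are often learned from data in which some common causes were never recorded.
In a linear structural equation model (SEM), such latent confounders add a low-rank term to an otherwise sparse precision matrix.
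Yu and Honorio~\cite{yu} separate the two terms and read the directed acyclic graph (DAG) from the sparse one.
They state an entrywise error of order $\sqrt{\max\{s\log p,rp\}/n}$, and deduce that $n\gtrsim\epsilon^{-2}\max\{s\log p,rp\}$ samples recover a DAG whose signals exceed $\epsilon$.

We ask how much of this bound can be removed.
There is reason to expect that most of it can, because it is obtained by bounding each entry of the error by the Frobenius norm of the whole error.
Without confounders, well-conditioned equal-variance models of bounded degree need only order $\log p$ samples~\cite{ghoshal,gao}.
With confounders, order $p$ samples suffice for bounded degree under the conditions of~\cite{cpw}, even when $r$ is proportional to $p$, and~\cite{frot} carries that approach over to DAGs.
Order $\log p$ samples suffice if the entries of the low-rank part are negligible~\cite{ren}.
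The discussants of~\cite{cpw} asked whether the sparse part alone is cheaper to estimate~\cite{giraud}, and asked for lower bounds and for results under milder incoherence~\cite{wainwright}.
Lower bounds that count all parameters are known for the Frobenius loss~\cite{agarwal,peng}, and~\cite{peng} also gives a Fano bound for graph selection.
We know of no earlier lower bound that is superlinear in $p$ for a well-conditioned, transversal model with bounded degree and constant signal strength.

Our proofs use several known ideas.
Priors with matching moments are a standard tool in functional estimation~\cite{lepski,cailow}.
The closest uses are by Kong and Valiant~\cite{kong}, who prove sublinear lower bounds for a residual variance, and in location estimation with shifted observations~\cite{carpentier}.
Replacing a complete graph by a random subgraph is the basic step of spectral sparsification~\cite{spielman}.
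The removal of terminal nodes is due to Ghoshal and Honorio~\cite{ghoshal}.

\paragraph{Contributions.}
We construct two SEMs whose graphs differ in the direction of one edge, and which cannot be told apart with much fewer than $rp/\epsilon^2$ samples (Theorem~\ref{thm:edge}).
A cascade of confounders first spreads the effect of the reversal over about $r$ directions, each of size about $\epsilon/\sqrt r$.
Weak confounders then hide all these directions at once.
A second construction shows that weak edges make the term $s$ necessary (Theorem~\ref{thm:weak}).
We prove upper bounds over the same classes (Theorems~\ref{thm:S} and~\ref{thm:B}), and Corollary~\ref{cor:rates} collects the resulting rates.
The incoherence assumption of~\cite{yu} cannot hold as written, so we first replace it with a transversality assumption.

\section{Preliminaries}

This section fixes the notation and describes the model.

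\subsection{Notations}

Matrices are bold, and $[p]=\{1,\dots,p\}$.
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_0$ for the number of nonzero entries.
The submatrix with rows $I$ and columns $J$ is $\bA_{I,J}$, and $\bullet$ stands for all indices.
For $\Gamma\subseteq[p]^2$, the matrix $\bA_\Gamma$ agrees with $\bA$ on $\Gamma$ and is zero elsewhere.
The \emph{degree} of $\Gamma$ is its largest number of elements in a row or column.
The degree of a matrix is that of its support.
We put $x\odot y=xy^\top+yx^\top$, and $\oplus$ denotes the block-diagonal sum.

\subsection{A Gaussian SEM with Latent Confounders}

As in~\cite{yu}, the observed vector $x\in\R^p$ and the latent vector $z\in\R^r$, with $1\le r<p$, satisfy
\[
x=\bB x+\bC z+\varepsilon_X,\qquad z=\bD z+\varepsilon_Z .
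\]
The supports of $\bB$ and $\bD$ are acyclic, and $\bB_{i,j}\ne0$ means $j\to i$.
The noise variables are independent centered Gaussians, and $\bN$ is the covariance of $\varepsilon_X$.
The data matrix $\bX\in\R^{n\times p}$ holds $n$ independent copies of $x$, and $\widehat\Sig=\bX^\top\bX/n$.
The precision matrix of $x$ is
\[
\Om=\bS+\bL,\qquad \bS=(\bI-\bB)^\top\bN^{-1}(\bI-\bB),\qquad \bL\preceq0,\quad \operatorname{rank}\bL\le r .
\]
Conversely, every such pair with $\Om\succ0$ comes from an SEM (Appendix~\ref{app:model}).

A set $V$ of observed nodes is \emph{ancestral} if it contains the observed parents of its members.
For such a set, $\bS[V]:=((\bS^{-1})_{V,V})^{-1}$ equals $(\bI-\bB_{V,V})^\top\bN_{V,V}^{-1}(\bI-\bB_{V,V})$.
A node $i$ is \emph{terminal} in $V$ if it has no child in $V$.
In that case $\bB_{i,j}=-\bS[V]_{i,j}/\bS[V]_{i,i}$ for $j\in V\setminus\{i\}$.

\section{Main Results}

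We begin with the assumptions.
We then give the two lower bounds, followed by an estimator and the resulting minimax rates.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Transversality and Identifiability}

Let $\cF=\Om^{-1}\otimes\Om^{-1}$.
Let $\cP_E$ project onto the support of $\bS$, and let $\cP_U$ project onto the tangent space of the low-rank matrices at $\bL$.
Following~\cite{meng}, Assumption~3.1 of~\cite{yu} asks that $\cF$ have a restricted eigenvalue $\kappa^*_{\min}>0$.
Assumption~3.2 bounds the norms of the four operators
\[
\cP_E\cF\cP_U,\qquad \cP_{E^\perp}\cF\cP_U,\qquad \cP_E\cF\cP_{U^\perp},\qquad \cP_{E^\perp}\cF\cP_{U^\perp}
\]
by a number smaller than $\kappa^*_{\min}/400$.
These operators sum to $\cF$, whose norm is at least $\kappa^*_{\min}$.
Hence no model satisfies both assumptions, and a lower bound needs a corrected class.

We keep the content of the first inequality, namely that sparse and low-rank perturbations are nearly orthogonal.
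Since the graph is unknown, we require this for all supports of a given degree.
Fix $\kappa\ge2$ and $0<\rho\le1/4$, and let $d\ge2$.
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\rho$, and they may change between occurrences.

\begin{assumption}[\textbf{Conditioning and Transversality}]\label{as:trans}
We have $\kappa^{-1}\bI\preceq\Om\preceq\bS\preceq\kappa\bI$.
The matrix $\bS$ has degree at most $d$, and $\|\bS\|_0\le s$.
The column space of $\bL$ is \emph{spread}: each of its vectors $u$ satisfies $\|u_J\|_2\le\rho\|u\|_2$ whenever $|J|\le2d$.
\end{assumption}

\begin{claim}\label{cl:trans}
Let $\bP$ and $\bP'$ be orthogonal projections onto spread subspaces, and suppose $(\bI-\bP)\Del(\bI-\bP')=0$.
Then $\|\Del_\Gamma\|_F\le\sqrt2\rho\|\Del\|_F$ for every $\Gamma$ of degree at most $2d$.
\end{claim}

With $\bP=\bP'$, the claim says that the tangent space at $\bL$ is nearly orthogonal to all matrices of degree $2d$.
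Taking $\Del=ue_1^\top$ shows that this property is equivalent to being spread, up to the factor $\sqrt2$.
Taking $\Del=\bL-\bL'$ shows that $\Om$ determines $\bS$ within the class.
To identify the DAG we use Assumption~3.11 of~\cite{yu}, with its two thresholds replaced by one parameter $\epsilon\in(0,1]$.

\begin{assumption}[\textbf{Margin}]\label{as:margin}
For every ancestral set $V$:
\textbf{i)} $\bS[V]_{j,j}\ge\bS[V]_{i,i}+\epsilon$ if $i$ is terminal in $V$ and $j$ is not;
\textbf{ii)} every nonzero entry of $\bS[V]$ has magnitude at least $\epsilon$.
\end{assumption}

Let $\cM=\cM(p,r,s,d)$ be the class of models that satisfy Assumption~\ref{as:trans}.
Let $\cM_\epsilon$ be the subclass that also satisfies Assumption~\ref{as:margin}.

\begin{remark}
Our hard instances have $\|\Om-\bI\|_2\le\rho$.
They therefore satisfy the restricted eigenvalue condition with $\kappa^*_{\min}=(1+\rho)^{-2}$, and Claim~\ref{cl:trans} gives $\|\cP_E\cF\cP_U\|\le5\rho$.
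Here $\rho$ can be any small constant, so the lower bounds also hold when transversality is measured in the Fisher inner product.

Unlike~\cite{yu}, we do not impose transversality on every ancestral set, because no confounded model has that property.
Indeed, let $V$ be the prefix of a topological order that ends at the first node $i$ with a latent parent.
The low-rank part over $V$ has column space spanned by $w=\bS[V]e_i$.
So $e_i\odot w$ is a tangent vector that lies inside the support of $\bS[V]$.
\end{remark}

\subsection{A Lower Bound for Orienting One Edge}

The following theorem is our main result.

\begin{theorem}[\textbf{Lower bound for one edge}]\label{thm:edge}
There is a constant $C_*=C_*(\rho)$ with the following property.
Let $\ell\ge1$ be an integer, and suppose that $d\ge C_*$, $(C_*d)^\ell\log p\le r<p$, $s\ge p+dr$, $\epsilon\le1/C_*$ and
\[
p\le n\le\Big(\frac d{C_*}\Big)^{\ell}\frac{p}{\epsilon^2\log^4p}.
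\]
Then there are weight matrices $\bB^\pm$, and priors $\Pi^\pm$ on models in $\cM$ with these weights, such that:
\begin{description}
\item[i)] The two DAGs coincide, except that $\bB^+$ has the edge $1\to2$ and $\bB^-$ has the edge $2\to1$. Also $\bS^+_{1,1}-\bS^-_{1,1}=\epsilon$.
\item[ii)] All the models have unit noise variances and $\|\Om-\bI\|_2\le\rho$. If $\epsilon\le1/(C_*d^2)$, they lie in $\cM_\epsilon$.
\item[iii)] The laws of $\bX$ under $\Pi^+$ and $\Pi^-$ are within total variation distance $0.1$.
\end{description}
In particular, every procedure misorients the edge with probability at least $0.45$ on one of these models.
\end{theorem}

The proof rests on two lemmas.
The first is deterministic.
Reversing the edge changes $\bS$ by a rank-two matrix of norm $\epsilon$.
A constant number of confounders can move a rank-one discrepancy onto complete bipartite graphs on $O(d)$ new nodes.
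Reweighting a sparse random subgraph then cancels all but an $O(1/\sqrt d)$ fraction of it in spectral norm.
We repeat this for each eigenvector of the remainder, $\ell$ times in all.

\begin{lemma}[\textbf{Cascade}]\label{lem:cascade}
For each $0<\gamma\le1/20$ there is $C_\gamma$ with the following property.
Let $d\ge C_\gamma$, $\ell\ge1$ and $\epsilon\le1/C_\gamma$.
There are a node set $A$ with $|A|\le(C_\gamma d)^\ell$, weight matrices $\bB^\pm$ on $A$, and matrices $\bU^\pm$ with $|A|$ rows and at most $|A|$ columns, such that $\bS^\pm=(\bI-\bB^\pm)^\top(\bI-\bB^\pm)$ and $\bK^\pm=\bS^\pm-\bU^\pm\bU^{\pm\top}$ satisfy:
\begin{description}
\item[i)] Theorem~\ref{thm:edge}(i) holds, and $\bS^\pm$ have degree at most $d$. Assumption~\ref{as:margin} holds if $\epsilon\le1/(C_\gamma d^2)$.
\item[ii)] $\|\bS^\pm-\bI\|_2\le5\gamma$, $\|\bK^\pm-\bI\|_2\le5\gamma$ and $\|\bU^\pm/\gamma-\bT\|_2\le2\gamma$, for a matrix $\bT$ with orthonormal columns and $\|\bT_{J,\bullet}\|_2\le\gamma$ whenever $|J|\le2d$.
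\item[iii)] $\|\bK^+-\bK^-\|_2\le\epsilon\,(C_\gamma/d)^{\ell/2}$.
\end{description}
\end{lemma}

A small spectral norm does not by itself make two Gaussian laws close.
The second lemma shows that further confounders can hide \emph{any} discrepancy whose spectral norm is somewhat below $\sqrt{p/n}$, whatever its Frobenius norm.

\begin{lemma}[\textbf{Hiding}]\label{lem:hide}
There are absolute constants $\gamma_0\le1/20$, $C_0\ge1$ and $p_0$ with the following property.
Let $0<\gamma\le\gamma_0$, $n\ge p\ge p_0$ and $m=\lceil3\log_2p\rceil$.
Partition $[p]$ into $A$ and $R$, and suppose $m|A|+d\log p\le\gamma^2p$.
Let $\bK^\pm$ be symmetric matrices on $A$ with
\[
\|\bK^\pm-\bI\|_2\le5\gamma,\qquad \|\bK^+-\bK^-\|_2\le\frac{\gamma^3}{2m^2}\sqrt{\frac{|R|}n}.
\]
Then there are a diagonal matrix $0\prec\Lam\preceq\gamma\bI$ and random matrices $\bW^\pm\in\R^{p\times m|A|}$ such that:
\begin{description}
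\item[i)] In every realization, $\|\bW^\pm_{A,\bullet}\|_2\le\gamma$, the singular values of $\bW^\pm_{R,\bullet}$ lie in $[1/2,2]$, and $\|\bW^\pm_{J,\bullet}\|_2\le C_0\gamma$ for all $J\subseteq R$ with $|J|\le2d$.
\item[ii)] Draw $\bW^\pm$, and then draw $n$ centered Gaussian samples with precision $\Om^\pm=(\bK^\pm\oplus\bI)-\bW^\pm\Lam\bW^{\pm\top}$. The two laws of $\bX$ are within total variation distance $0.1$.
\end{description}
\end{lemma}

\subsection{A Lower Bound in the Presence of Weak Edges}

The entrywise bound for $\bS$ in Theorem~3.6 of~\cite{yu} assumes no margin.
In that setting weak edges can do the hiding, and a constant number of confounders is enough.

\begin{theorem}[\textbf{Lower bound for one entry of $\bS$}]\label{thm:weak}
Let $C\le d\le p/C$, $r\ge C$, $s\ge p+Cd^2$ and $n\ge d^2$.
For every estimator $\widehat\bS$ there is a model in $\cM$, with $\|\Om-\bI\|_2\le\rho$, under which
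\[
|\widehat\bS_{1,2}-\bS_{1,2}|\ge\frac{c\,d}{\sqrt n\,\log p}
\]
with probability at least $0.45$.
\end{theorem}

\subsection{Algorithm and Matching Recovery Guarantees}

Our estimator serves to certify the lower bounds, and we make no claim about its running time.
Let $\phi(t)=1/\max\{t,1/4\}$, and let $\bXi$ be an $n\times p$ standard Gaussian matrix.
By rotation invariance, $\E\,\phi(\bXi^\top\bXi/n)=\beta\bI$ for a number $\beta=\beta(n,p)$.
Put $\bY=\widehat\Sig^{-1}/\beta$, $\lambda=C\sqrt{(\log p)/n}$ and $\mu=C\sqrt{p/n}$.
Consider the problem
\begin{equation}\label{eq:est}
\begin{aligned}
\text{minimize}\quad&\|\bY-\bS'-\bL'\|_F^2+\lambda^2\|\bS'\|_0\\
\text{subject to}\quad&\|\bY-\bS'-\bL'\|_\infty\le\lambda,\qquad\|\bY-\bS'-\bL'\|_2\le\mu .
\end{aligned}
\end{equation}
Here $\bS'$ is symmetric of degree at most $d$, and $\bL'$ is symmetric of rank at most $r$ with a spread column space.
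Algorithm~\ref{alg} solves this problem once and then removes terminal nodes as in~\cite{ghoshal}.

\begin{algorithm}[h]
\caption{Learning the DAG from one decomposition}\label{alg}
\begin{algorithmic}[1]
\STATE Let $(\bS',\bL')$ solve eq.~\eqref{eq:est}; $\widehat\bS\gets\bY-\bL'$; $\widehat\bB\gets0$; $V\gets[p]$
\WHILE{$V\ne\varnothing$}
\STATE $\bM\gets((\widehat\bS^{-1})_{V,V})^{-1}$; choose $i\in V$ that minimizes $\bM_{i,i}$; $V\gets V\setminus\{i\}$
\STATE $\widehat\bB_{i,j}\gets-\bM_{i,j}/\bM_{i,i}$ for each $j\in V$ with $|\bM_{i,j}|>\epsilon/2$
\ENDWHILE
\RETURN $\widehat\bS$ and $\widehat\bB$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Upper bound for $\bS$}]\label{thm:S}
Let $p\ge C$ and $n\ge Cp$.
For a model in $\cM$, let $s_w\le s$ be the number of entries with $0<|\bS_{i,j}|<3\lambda$.
With probability at least $1-1/p$,
\[
\|\widehat\bS-\bS\|_2^2\le\frac Cn\min\Big\{rp+s_w\log p,\;\; r^{1-c/\log d}\,(p+d^2\log p)\Big\}.
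\]
\end{theorem}

Only weak entries appear in the first bound, and the margin rules them out.

\begin{theorem}[\textbf{Upper bound for $\bB$}]\label{thm:B}
Let $p\ge C$ and $n\ge C\epsilon^{-2}\min\{rp,\;r^{1-c/\log d}(p+d^2\log p)\}$.
For every model in $\cM_\epsilon$, with probability at least $1-1/p$, Algorithm~\ref{alg} recovers the support of $\bB$ and $\|\widehat\bB-\bB\|_\infty\le\epsilon$.
\end{theorem}

\subsection{Minimax Rates}

Let $n^*$ be the least $n$ for which some procedure recovers the DAG with probability at least $2/3$ on every model in $\cM_\epsilon$.
Let $e^*(d)$ be the infimum of the numbers $t$ for which some estimator has $\|\widehat\bS-\bS\|_\infty\le t$ with probability at least $2/3$ on every model in $\cM(p,r,s,d)$.

\begin{corollary}[\textbf{Sample complexity and entrywise rate}]\label{cor:rates}
Fix $\zeta\in(0,1)$ and let $p$ be sufficiently large.
The constant $c_\zeta>0$ may also depend on $\zeta$.
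\begin{description}
\item[i)] If $\log^6p\le r<p$, there is $d\le r^\zeta$ such that, for all $s\ge p+dr$ and $\epsilon\le1/(C_*d^2)$,
\[
c_\zeta\,\frac{rp}{\epsilon^2\log^5p}\le n^*\le C\,\frac{rp}{\epsilon^2}.
\]
\item[ii)] If $d\ge C$ is fixed, $p^\zeta\le r<p$, $s\ge p+dr$ and $\epsilon\le1/(C_*d^2)$, then
\[
r^{1-C/\log d}\,\frac p{\epsilon^2}\le n^*\le r^{1-c/\log d}\,\frac p{\epsilon^2}.
\]
\item[iii)] If $\log^6p\le r\le p^{1-\zeta}$, $2p\le s\le p^2$ and $n\ge C(s+rp)$, then
\[
\frac{c_\zeta}{\log^{5/2}p}\sqrt{\frac{s+rp}n}\le\max_d e^*(d)\le C\sqrt{\frac{s\log p+rp}n}.
\]
\end{description}
\end{corollary}

With $r$ proportional to $p$, part (ii) gives identifiable classes with constant degree, margin and condition number that need $p^{1.99}$ samples.
Part (iii) says that a single entry can be almost as hard to estimate as the whole model.

\begin{remark}\label{rem:inc}
This is consistent with the linear sample size in~\cite{cpw}, which requires incoherence of order $1/d$.
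Suppose that the projections onto the column spaces, in both $\cM$ and eq.~\eqref{eq:est}, must also satisfy $\max_i\|\bP e_i\|_2\le1/(8d)$.
Then the factor involving $r$ disappears from the second bound of Theorem~\ref{thm:S}, as we show at the end of its proof.
For bounded degree, the choice between incoherence and transversality thus moves the sample complexity from at most linear in $p$ to nearly quadratic.
\end{remark}

\section{Concluding Remarks}

Under transversality, the entrywise rate stated in~\cite{yu} can be improved only by logarithmic factors.
The sample size for graph recovery can be improved to $rp/\epsilon^2$, and beyond that only by logarithmic factors.
Some questions remain.
We have not found the exact power of $\log p$, or the constant in the exponent $1-\Theta(1/\log d)$.
Our graph lower bound uses $\epsilon\lesssim d^{-2}$, whereas a row with $d$ entries forces only $\epsilon\lesssim d^{-1/2}$.
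It is also open whether a polynomial-time method attains these rates under transversality alone.

\appendix

\section{From Precision Matrices to SEMs with Latent Confounders}\label{app:model}

By the Cholesky factorization, every $\bS\succ0$ equals $(\bI-\bB)^\top\bN^{-1}(\bI-\bB)$ for some acyclic $\bB$ and diagonal $\bN\succ0$.
Fix any such representation.
Let $\bL\preceq0$ have rank at most $r$, with $\Om=\bS+\bL\succ0$.
Then $\Om^{-1}-\bS^{-1}=-\Om^{-1}\bL\bS^{-1}$ is positive semidefinite of rank at most $r$, so it equals $\bA\bA^\top$ for some $\bA\in\R^{p\times r}$.
Take $\bC=(\bI-\bB)\bA$, $\bD=0$ and $z\sim\mathcal N(0,\bI)$.
The covariance of $x$ is then $\bS^{-1}+\bA\bA^\top=\Om^{-1}$.

\section{Proofs}\label{app:proofs}

We use three standard facts~\cite{vershynin}.
\begin{description}
\item[F1.] An $L$-Lipschitz function of a standard Gaussian vector, minus its mean, is sub-Gaussian with parameter $O(L)$.
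\item[F2.] An $N\times k$ standard Gaussian matrix has all singular values within $\sqrt k+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.
\item[F3.] Let a random matrix $\bZ$ have both dimensions at most $N$. If $x^\top\bZ y$ is centered and sub-Gaussian with parameter $\sigma$ for all unit $x,y$, then $\|\bZ\|_2=O(\sigma\sqrt N)$ with probability at least $1-e^{-N}$.
\end{description}

\subsection{Proof of Claim~\ref{cl:trans}}

\begin{proof}
We have $\Del=\bP\Del+(\bI-\bP)\Del\bP'$, and the two terms are orthogonal.
The columns of the first term lie in a spread subspace, and so do the rows of the second.
Restriction to $\Gamma$ therefore multiplies the Frobenius norm of each term by at most $\rho$.
The two norms sum to at most $\sqrt2\|\Del\|_F$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cascade}}

\begin{proof}
Constants in this proof depend only on $\gamma$.
Put $a=\lceil8/\gamma^2\rceil$, $q=\lfloor d/3\rfloor\ge d/4$ and $\alpha=\gamma/\sqrt{a+1}$.

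\emph{Step 1: a relay.}
The input is a unit vector $h$ on existing nodes and a number $\eta$.
Add disjoint sets of new nodes $P_1,\dots,P_a$ of size $q$ and $Q_1,\dots,Q_a$ of size $2aq$.
Let $g_i$ and $f_i$ be the indicators of $P_i$ and $Q_i$, scaled to unit length, and let $g=a^{-1/2}\sum_ig_i$.
With $\theta=\eta/(4\alpha^2\sqrt a)$, append to $\bU^\pm$ the columns
\[
u_0^\pm=\gamma(g+\alpha h)\pm\frac{\theta\alpha\sqrt a}\gamma\,h,\qquad
u_i^\pm=\gamma(f_i+\alpha h)\mp\frac\theta\gamma\,g_i\quad(1\le i\le a).
\]
Since $(x+y)(x+y)^\top-(x-y)(x-y)^\top=2x\odot y$,
\begin{align}
\sum_{i=0}^a\big(u_i^+u_i^{+\top}-u_i^-u_i^{-\top}\big)
&=2\theta\alpha\sqrt a\,(g+\alpha h)\odot h-2\theta\sum_{i=1}^a(f_i+\alpha h)\odot g_i\nonumber\\
&=\eta\,hh^\top-2\theta\sum_{i=1}^af_i\odot g_i .\label{eq:relay}
\end{align}

\emph{Step 2: the edges of a relay.}
Draw labels $\chi(k,j)$, for $k,j\in[q]$, independently and uniformly from $[a]$.
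Let $\bH$ have rows $(k,b,\sigma)\in[q]\times[a]\times\{\pm1\}$, columns $j\in[q]$, and entries $\mathbf 1\{\chi(k,j)=b\}$.
Each column has $2q$ ones and each row has at most $q$, so $\|\bH\|_2\le\sqrt2q$.
By Hoeffding's inequality, $x^\top(\bH-\E\bH)y$ is sub-Gaussian with an absolute parameter for all unit $x,y$.
By F3 we can fix the labels so that $\|\bH-\E\bH\|_2\le C\sqrt q$.
Let $\bG=\sqrt{a/2}\,\bH/q$, and let $\bG_i$ be a copy of $\bG$ placed in rows $Q_i$ and columns $P_i$.
The entries of $\E\bG$ equal $1/(q\sqrt{2a})$, as do the nonzero entries of $f_ig_i^\top$.
Hence
\begin{equation}\label{eq:sparsify}
\|\bG_i-f_ig_i^\top\|_2\le C/\sqrt q .
\end{equation}
Let $\bJ$ be diagonal with entry $\sigma$ at $(k,b,\sigma)$.
The rows of $\bH$ come in equal pairs, so $\bH^\top\bJ\bH=0$.
Set
\[
\bB^\pm_{Q_i,P_i}=\frac\gamma q\,\bJ\bH\pm\theta\,\bG .
\]
The cross terms in the Gram matrix of this block vanish, so the Gram matrix is the same for both signs.
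As $\bS=\bI-\bB-\bB^\top+\bB^\top\bB$, the new edges add $-2\theta\sum_i(\bG_i+\bG_i^\top)$ to $\bS^+-\bS^-$.
By eq.~\eqref{eq:relay}, the relay as a whole adds
\begin{equation}\label{eq:trade}
-\eta\,hh^\top-2\theta\sum_{i=1}^a\big(\bG_i+\bG_i^\top-f_i\odot g_i\big)
\end{equation}
to $\bK^+-\bK^-$.
The second term is block diagonal on the new nodes.
By eq.~\eqref{eq:sparsify}, its norm is at most $C|\eta|/\sqrt q$.

\emph{Step 3: recursion.}
Level $0$ consists of nodes $1$ and $2$, with $\bB^+_{2,1}=\bB^-_{1,2}=\sqrt\epsilon$ and no confounders.
At this point $\bK^+-\bK^-=\epsilon(e_1e_1^\top-e_2e_2^\top)$.
Suppose that the current difference is supported on level $t$.
Write it as $\sum_j\eta_jh_jh_j^\top$, where the $h_j$ form an orthonormal basis for the coordinates of that level.
Build one relay for each pair $(h_j,\eta_j)$, and let the new nodes form level $t+1$.
By eq.~\eqref{eq:trade}, the old difference cancels exactly.
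The new difference is supported on level $t+1$, and its norm is at most $C/\sqrt q$ times the old one.
Stop at level $\ell$.
This proves (iii).

Each level is $a(2a+1)q$ times as large as the previous one, so $|A|\le(C_\gamma d)^\ell$.
Each relay adds fewer columns than nodes.
For $d\ge C_\gamma$ all the $|\eta_j|$ are at most $\epsilon$.
For $\epsilon\le1/C_\gamma$, every relay therefore has
\begin{equation}\label{eq:theta}
|\theta|\le\min\{\gamma^3/2,\;\gamma/(2\sqrt a)\}.
\end{equation}

\emph{Step 4: proof of (ii).}
Let the columns of $\bT$ be the vectors $g,f_1,\dots,f_a$ of all relays.
They have disjoint supports and entries at most $(aq)^{-1/2}$.
Thus $\|\bT_{J,\bullet}\|_2^2\le2d/(aq)\le\gamma^2$ for $|J|\le2d$.
The inputs $h$ of all relays are orthonormal, and so are all the vectors $g_i$.
In $\bU^\pm/\gamma-\bT$, the terms $\alpha h$ therefore form a matrix of norm $\alpha\sqrt{a+1}=\gamma$.
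The terms involving $\theta$ form a matrix of norm at most $2\max|\theta|/\gamma^2\le\gamma$.
Hence $\|\bU^\pm/\gamma-\bT\|_2\le2\gamma$ and $\|\bU^\pm\|_2\le2\gamma$.
The matrices $\bB^\pm$ are block diagonal, and each block has norm at most $\max\{\sqrt\epsilon,\sqrt2\gamma+|\theta|\sqrt a\}\le2\gamma$.
So $\bS^\pm$ and $\bK^\pm$ are within $4\gamma+8\gamma^2\le5\gamma$ of $\bI$.

\emph{Step 5: proof of (i).}
By eq.~\eqref{eq:theta}, each one in $\bH$ gives an edge whose weight has magnitude at least $\gamma/(2q)$, under both hypotheses.
So the DAGs differ only on $\{1,2\}$, and these two nodes meet no other edge.
A row of $\bS^\pm$ has at most $3q\le d$ nonzero entries.

Now let $\epsilon\le\gamma^2/(4q^2)$, so that all edge weights have magnitude at least $\sqrt\epsilon$.
Let $V$ be ancestral.
The diagonal entry of $\bS^\pm[V]$ is $1$ at a terminal node and at least $1+\epsilon$ at any other node.
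No node has both a parent and a child.
An off-diagonal entry is therefore either minus one weight, or a sum $\sum_{k\in V}\bB^\pm_{k,i}\bB^\pm_{k,j}$.
All weights into a node $k$ have the same sign, so each nonzero term of the sum is at least $\epsilon$.
This proves Assumption~\ref{as:margin}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
Constants in this proof are absolute.
Put $k=|A|$, $N=|R|\ge p/2$ and $\tau=\sqrt{N/n}\le1$.
Write $\bK^+-\bK^-=\sum_{j=1}^k\eta_jh_jh_j^\top$ with orthonormal $h_j$.
By assumption, $|\eta_j|\le\gamma^3\tau/(2m^2)$.

\emph{Step 1: a differentiation formula.}
Let $x_t=\sin^2(\pi t/(2m))$ for $t=0,\dots,m$.
Let $c_t$ be the derivative at $0$ of the Lagrange basis polynomial of the node $x_t$.
Then $\sum_tc_tf(x_t)=f'(0)$ for all polynomials $f$ of degree at most $m$, and $c_t$ has sign $(-1)^{t-1}$.
The shifted Chebyshev polynomial $f(x)=T_m(1-2x)$ has $f(x_t)=(-1)^t$ and $f'(0)=-2m^2$.
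Since $x_0=0$, we obtain
\begin{equation}\label{eq:mom}
\sum_{t=1}^mc_tx_t=1,\qquad\sum_{t=1}^mc_tx_t^i=0\quad(2\le i\le m),\qquad\sum_{t=1}^m|c_t|\le2m^2 .
\end{equation}

\emph{Step 2: the models.}
Index the columns by $(j,t)\in[k]\times[m]$.
The corresponding entry of $\Lam$ is $\gamma\tau x_t$.
The corresponding column of $\bW^\pm$ equals $b^\pm_{jt}h_j$ on $A$ and a vector $v_{jt}$ on $R$, where
\[
b^\pm_{jt}=\sqrt{\max\{\pm\eta_jc_t,0\}/(\gamma\tau)} .
\]
By eq.~\eqref{eq:mom},
\begin{equation}\label{eq:b}
(b^+_{jt})^2-(b^-_{jt})^2=\frac{\eta_jc_t}{\gamma\tau},\qquad\sum_t\max_j\,(b^\pm_{jt})^2\le\gamma^2 .
\end{equation}
In particular $\|\bW^\pm_{A,\bullet}\|_2\le\gamma$.
Also $\sum_t\gamma\tau x_t\big((b^+_{jt})^2-(b^-_{jt})^2\big)=\eta_j$, which gives $\Om^+_{A,A}=\Om^-_{A,A}$.
This common block does not depend on the matrix $\bV=(v_{jt})=\bW^\pm_{R,\bullet}$.

Let $\cV$ be the compact set of matrices $\bV$ that meet the two requirements on $\bW_{R,\bullet}$ in (i).
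For $\bV\in\cV$ we have $\|\bW^\pm\Lam\bW^{\pm\top}\|_2\le5\gamma\tau$.
Hence $\|\Om^\pm-\bI\|_2\le10\gamma\le1/2$, and $(\Om^\pm)^{-1}$ is within $20\gamma\tau\le\tau$ of $(\bK^\pm)^{-1}\oplus\bI$.
By F2, the event
\[
\cG=\big\{\|\widehat\Sig_{R,R}-\bI\|_2\le C_1\tau,\ \ \|\widehat\Sig_{R,A}\|_2\le C_1\tau\big\}
\]
has probability at least $0.99$ for either sign and every $\bV\in\cV$.
The constant $C_1$ does not depend on $C_0$.
We take $\gamma_0\le1/(2C_1)$.

\emph{Step 3: the priors.}
Give $\bV$ the density proportional to
\[
\mathbf 1_{\cV}(\bV)\,\det(\Om^\pm)^{-n/2}\prod_{j,t}\exp\Big(-\frac N2\Big(1+\frac{\gamma x_t}\tau\Big)\|v_{jt}\|_2^2\Big).
\]
Step 4 shows that $\cV$ has positive volume, so this is well defined.
The determinant is there to cancel the one in the likelihood, which is proportional to $\det(\Om^\pm)^{n/2}\exp(-\frac n2\operatorname{tr}(\widehat\Sig\Om^\pm))$.
Put
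\[
\bM=\frac\gamma\tau\big(\widehat\Sig_{R,R}-\bI\big),\qquad z_j=\frac\gamma\tau\,\widehat\Sig_{R,A}h_j .
\]
Expand the trace and use $n\gamma\tau=N\gamma/\tau$.
The joint density of $(\bV,\bX)$ becomes
\begin{equation}\label{eq:joint}
a_\pm\,\psi(\bX)\,\mathbf 1_{\cV}(\bV)\prod_{j,t}\exp\Big(-\frac N2\,v_{jt}^\top(\bI-x_t\bM)v_{jt}+Nx_tb^\pm_{jt}\,z_j^\top v_{jt}\Big).
\end{equation}
Here $a_\pm>0$ are constants, and $\psi(\bX)=\exp\big(-\frac n2\operatorname{tr}(\widehat\Sig_{A,A}\Om^\pm_{A,A})-\frac n2\operatorname{tr}\widehat\Sig_{R,R}\big)$ is the same for both signs.

Fix $\bX\in\cG$.
Both $\bM$ and the matrix with columns $z_j$ have norm at most $C_1\gamma\le1/2$.
The product in eq.~\eqref{eq:joint} is thus a multiple $\Phi^\pm(\bX)$ of a Gaussian density in $\bV$.
Under this density the $v_{jt}$ are independent, with mean $x_tb^\pm_{jt}(\bI-x_t\bM)^{-1}z_j$ and covariance $N^{-1}(\bI-x_t\bM)^{-1}$.
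Let $\pi^\pm(\bX)$ be the probability that it assigns to $\cV$.
On $\cG$, the marginal density of $\bX$ is then
\begin{equation}\label{eq:marg}
F^\pm(\bX)=a_\pm\,\psi(\bX)\,\Phi^\pm(\bX)\,\pi^\pm(\bX).
\end{equation}

\emph{Step 4: $\pi^\pm\ge0.99$ on $\cG$.}
Under that Gaussian law we can write $\bV=\bXi/\sqrt N+\bV_1+\bV_2$.
Here $\bXi$ is standard Gaussian with columns $\xi_{jt}$, the matrix $\bV_1$ is the mean, and $\bV_2$ has columns $((\bI-x_t\bM)^{-1/2}-\bI)\xi_{jt}/\sqrt N$.
The columns of $\bV_1$ with a given $t$ form a matrix of norm at most $\max_jb^\pm_{jt}$.
By eq.~\eqref{eq:b}, $\|\bV_1\|_2\le\gamma$.
The columns of $\bV_2$ are independent centered Gaussians with covariance at most $(C_1\gamma)^2\bI/N$.
By F3, $\|\bV_2\|_2\le C\gamma$ with probability at least $1-e^{-N}$.

Since $km\le\gamma^2p$, F2 puts the singular values of $\bXi/\sqrt N$ in $[3/4,5/4]$ with probability at least $1-2e^{-cp}$.
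By F2 and a union bound over at most $p^{2d}$ sets, with probability at least $1-2p^{-2}$,
\[
\|\bXi_{J,\bullet}\|_2\le\sqrt{2d}+\sqrt{km}+3\sqrt{d\log p}\le C\gamma\sqrt N\qquad\text{for all }|J|\le2d .
\]
Choosing $C_0$ and $p_0$ large and $\gamma_0$ small gives $\pi^\pm(\bX)\ge0.99$.

\emph{Step 5: comparison.}
Evaluate the Gaussian integrals $\Phi^\pm$.
Their determinant factors agree, so eq.~\eqref{eq:b} gives
\[
\log\frac{\Phi^+}{\Phi^-}=\frac N2\sum_j\frac{\eta_j}{\gamma\tau}\,z_j^\top\Big[\sum_tc_tx_t^2(\bI-x_t\bM)^{-1}\Big]z_j .
\]
The bracket equals $\sum_{i\ge0}\big(\sum_tc_tx_t^{i+2}\big)\bM^i$.
By eq.~\eqref{eq:mom}, the terms with $i\le m-2$ vanish, and the rest have total norm at most $2m^22^{2-m}$.
Hence $|\log(\Phi^+/\Phi^-)|\le Nk2^{-m}\le1/p$ on $\cG$.

Assume $a_+\ge a_-$, the other case being symmetric.
By eq.~\eqref{eq:marg}, $F^+\ge0.99e^{-1/p}F^-$ on $\cG$.
By Step 2, $\int_\cG F^-\ge0.99$.
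Thus $\int\min\{F^+,F^-\}\ge0.99^2e^{-1/p}\ge0.9$, which proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}

\begin{proof}
Fix $\gamma\le\gamma_0$ so small that $10\gamma\le\rho$ and $(C_0+3)\gamma\le\rho(1/2-3\gamma)$.
Take $A,\bB^\pm,\bU^\pm,\bK^\pm$ from Lemma~\ref{lem:cascade}.
For large $C_*$, the condition $(C_*d)^\ell\log p\le r<p$ implies $p\ge p_0$, $(m+1)|A|\le r$ and $m|A|+d\log p\le\gamma^2p$.
The upper bound on $n$ implies
\[
\epsilon\,(C_\gamma/d)^{\ell/2}\le\frac{\gamma^3}{2m^2}\sqrt{\frac p{2n}} .
\]
So Lemma~\ref{lem:hide} applies and gives (iii).

Extend $\bB^\pm$ and $\bU^\pm$ by zeros on $R$, and extend $\bS^\pm$ by the identity.
Then $\Om^\pm=\bS^\pm+\bL^\pm$, where
\[
\bL^\pm=-\bU^\pm\bU^{\pm\top}-\bW^\pm\Lam\bW^{\pm\top}
\]
has rank at most $(m+1)|A|\le r$.
By Appendix~\ref{app:model}, these are SEMs with weights $\bB^\pm$ and unit noise variances.
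Both $\Om^\pm$ and $\bS^\pm$ are within $10\gamma\le\rho$ of $\bI$, and $\|\bS^\pm\|_0\le p+d|A|\le s$.

The column space of $\bL^\pm$ is the range of $[\bU^\pm/\gamma,\ \bW^\pm]$.
This matrix is within $3\gamma$ of $\bT\oplus\bW^\pm_{R,\bullet}$ in spectral norm.
It therefore maps a unit vector to a vector $u$ with $\|u\|_2\ge1/2-3\gamma$ and $\|u_J\|_2\le(C_0+3)\gamma$ for $|J|\le2d$.
So the column space is spread, and the models lie in $\cM$.
The rest of (i) and (ii) is Lemma~\ref{lem:cascade}(i).
Finally, (iii) implies that the two average error probabilities of any test sum to at least $0.9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

\begin{proof}
Take $\gamma$ as in the previous proof, and $a,q,\alpha,m$ as above.
Let $b=c_1/\sqrt n$ for a small constant $c_1\le1/8$, and let $\xi=b/(6am)$.

\emph{Step 1: two laws with matching moments.}
Let $f$ be a polynomial of degree at most $m$ with $|f|\le1$ on $[-b,b]$.
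Bernstein's inequality states that $|f'(x)|\le m/\sqrt{b^2-x^2}$ for $|x|<b$.
Hence $|f(\xi)-f(-\xi)|\le3m\xi/b=1/(2a)$.
By the Hahn--Banach and Riesz theorems, a signed measure $\sigma$ on $[-b,b]$ with $|\sigma|([-b,b])\le1/(2a)$ satisfies $\int f\,d\sigma=f(\xi)-f(-\xi)$ for all $f$ of degree at most $m$.
Its positive and negative parts $\sigma_\pm$ have the same mass $w\le1/(4a)$.
The probability measures
\[
\nu^\pm=(\delta_{\mp\xi}+\sigma_\pm)/(1+w)
\]
thus share their first $m$ moments, and $\nu^\pm(\{\mp\xi\})\ge1-1/(4a)$.

\emph{Step 2: the models.}
Let $\bU^\pm$ consist of the $a+1\le r$ columns of one relay, with $h=(e_1+e_2)/\sqrt2$, $\theta=\xi q\sqrt{2a}$ and $\eta=4\alpha^2\sqrt a\,\theta$.
The nonzero entries of $\theta f_ig_i^\top$ equal $\xi$.
Let $\bZ_i$ be supported on $Q_i\times P_i$, with independent entries drawn from $\nu^\pm$.
Set
\[
\bS^\pm=\bI\pm\frac\eta2hh^\top-\sum_{i=1}^a\big(\bZ_i+\bZ_i^\top\pm\theta f_i\odot g_i\big),\qquad\bL^\pm=-\bU^\pm\bU^{\pm\top}.
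\]
By eq.~\eqref{eq:relay},
\begin{equation}\label{eq:same}
\Om^\pm=\bI+\tfrac12(\bL^++\bL^-)-\sum_i(\bZ_i+\bZ_i^\top),
\end{equation}
which is the same function of the $\bZ_i$ for both signs.

Since $n\ge d^2$, the quantities $\theta$, $\eta$ and $\|\bZ_i\|_2\le bq\sqrt{2a}$ are at most $Cc_1$, for any entries in $[-b,b]$.
For small $c_1$, eq.~\eqref{eq:theta} holds, so $\|\bU^\pm/\gamma-\bT\|_2\le2\gamma$ as before.
Thus the column space of $\bL^\pm$ is spread, and $\bS^\pm$ and $\Om^\pm$ are within $\rho$ of $\bI$.
Each entry of $\bS^\pm_{Q_i,P_i}$ is nonzero with probability at most $1/(4a)$.
By Chernoff's bound, all $aq$ columns of these blocks have at most $2q$ nonzero entries with probability at least $1-aqe^{-q/2}\ge0.99$.
On this event $\bS^\pm$ has degree at most $d$ and $\|\bS^\pm\|_0\le p+Cd^2$, so the model lies in $\cM$.

\emph{Step 3: comparison.}
We change the law of one entry at a time from $\nu^+$ to $\nu^-$.
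Fix the other entries, and let $F_t$ be the density of $\bX$ when this entry equals $t$.
By eq.~\eqref{eq:same}, the precision matrix has the form $\Om_0-t\,e_i\odot e_j$ with $\Om_0\succeq\bI/2$.
Let $\omega_1,\omega_2\in[-2,2]$ be the nonzero eigenvalues of $\Om_0^{-1/2}(e_i\odot e_j)\Om_0^{-1/2}$.
Then
\[
F_t=F_0\,e^{nt\widehat\Sig_{i,j}}\,(1-t\omega_1)^{n/2}(1-t\omega_2)^{n/2}.
\]
This expression is analytic for complex $|t|\le1/(4\sqrt n)$.
For such $t$, comparison with the density $F_{\operatorname{Re}t}$ gives
\[
\int|F_t|=\prod_{k=1}^2\Big(\frac{|1-t\omega_k|}{1-\omega_k\operatorname{Re}t}\Big)^{n/2}\le(1+16|t|^2)^{n/2}\le2 .
\]
By Cauchy's formula, the coefficient of $t^k$ in $F_t$ has $L^1$ norm at most $2(4\sqrt n)^k$.
The laws $\nu^\pm$ share $m$ moments, and $4b\sqrt n\le1/2$.
So $\int F_t\,d(\nu^+-\nu^-)(t)$ has $L^1$ norm at most $\sum_{k>m}4\cdot2^{-k}=4\cdot2^{-m}$.

Summing over at most $p^2$ entries, the two laws of $\bX$ are within total variation distance $2/p$.
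Conditioning each prior on the event of Step 2 adds at most $0.02$, so the distance stays below $0.1$.
Finally, $\bS^\pm_{1,2}=\pm\eta/4$ and $\eta\ge cd/(\sqrt n\log p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:S}}

\begin{proof}
\emph{Step 1: the noise.}
Write $\bX=\bXi\Om^{-1/2}$, and let $E$ be the support of $\bS$.
Jensen's inequality and $\phi(t)\ge1/(t+1/4)$ give $\beta\ge4/5$.
By F2, with probability at least $1-2e^{-cn}$ we have $\bXi^\top\bXi/n\succeq\bI/4$.
On that event $\bY-\Om$ equals the centered matrix
\[
\bZ=\Om^{1/2}\big(\phi(\bXi^\top\bXi/n)/\beta-\bI\big)\Om^{1/2}.
\]
The function $\varphi(t)=\phi(t^2)$ is $16$-Lipschitz.
It remains so on symmetric matrices in the Frobenius norm, because $\|\varphi(\bA)-\varphi(\bA')\|_F^2=\sum_{i,j}(\varphi(a_i)-\varphi(a'_j))^2\langle u_i,u'_j\rangle^2$ for the eigenpairs $(a_i,u_i)$ and $(a'_j,u'_j)$.
The matrix $\phi(\bXi^\top\bXi/n)$ is a diagonal block of $\varphi$ applied to $n^{-1/2}\left[\begin{smallmatrix}0&\bXi\\\bXi^\top&0\end{smallmatrix}\right]$.
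By F1, $\langle\bZ,\bA\rangle$ is therefore sub-Gaussian with parameter $C\|\bA\|_F/\sqrt n$ for each fixed $\bA$.
Apply this to $e_ie_j^\top$ with a union bound, and to $xy^\top$ and $(xy^\top)_{E^c}$ with F3.
With probability at least $1-1/p$,
\[
\bY=\Om+\bZ,\qquad\|\bZ\|_\infty\le\lambda/2,\qquad\|\bZ\|_2\le\mu,\qquad\|\bZ_{E^c}\|_2\le\mu .
\]
We work on this event.
The pair $(\bS+\bZ_E,\bL)$ is feasible, with residual $\bZ_{E^c}$.
The feasible set is closed, it is bounded by Claim~\ref{cl:trans}, and the objective is lower semicontinuous.
So a minimizer $(\bS',\bL')$ exists.
Let $E'$ be the support of $\bS'$, and put $\Gamma=E\cup E'$ and $\Del=\bL'-\bL$.
Since $\widehat\bS-\bS=\bZ-\Del$, it suffices to bound $\|\Del\|_2$.

\emph{Step 2: the first bound.}
Comparing the objective values of the two pairs gives
\[
\|(\bS+\bZ-\Del)_{E'^c}\|_F^2+\lambda^2|E'|\le\|\bZ_{E^c}\|_F^2+\lambda^2|E| .
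\]
Rearranging,
\[
\|\Del_{\Gamma^c}\|_F^2\le2\langle\bZ_{E^c},\Del\rangle
+\sum_{e\in E'\setminus E}\big(\bZ_e^2-2\bZ_e\Del_e-\lambda^2\big)
+\sum_{e\in E\setminus E'}\big(\lambda^2-(\bS_e+\bZ_e-\Del_e)^2\big).
\]
Each term of the first sum is at most $2\bZ_e^2+\Del_e^2-\lambda^2\le\Del_e^2$.
Consider a term of the second sum with $|\bS_e|\ge3\lambda$.
It is negative if $|\Del_e|<\lambda$, and it is at most $\Del_e^2$ otherwise.
The other terms total at most $s_w\lambda^2$.
Claim~\ref{cl:trans} gives $\|\Del_\Gamma\|_F^2\le\|\Del\|_F^2/8$, and $\Del$ has rank at most $2r$.
Hence
\[
\tfrac34\|\Del\|_F^2\le\|\Del_{\Gamma^c}\|_F^2-\|\Del_\Gamma\|_F^2\le2\mu\sqrt{2r}\,\|\Del\|_F+s_w\lambda^2,
\]
and so $\|\Del\|_F^2\le C(r\mu^2+s_w\lambda^2)$.

\emph{Step 3: the second bound.}
Let $\bP$ and $\bP'$ project onto the column spaces of $\bL$ and $\bL'$.
The map $\cT(\bA)=\bP\bA+(\bI-\bP)\bA\bP'$ is an orthogonal projection that fixes $\Del$.
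Its values have rank at most $2r$, and $\|\cT(\bA)\|_2\le2\|\bA\|_2$.

Consider the map $\bA\mapsto\cT(\bA_\Gamma)$ on complex matrices.
Claim~\ref{cl:trans}, applied to the adjoint, bounds its norm by $M_2=\sqrt2/4$ for the Frobenius norm.
Since $\|\bA_\Gamma\|_2\le2d\|\bA\|_\infty$, its norm is at most $M_\infty=4d$ for the spectral norm.
The Riesz--Thorin theorem for Schatten classes~\cite{simon} then bounds its norm by $M_2^{1-\vartheta}M_\infty^\vartheta$ for the Schatten norm $\|\cdot\|_{(t)}$ of exponent $t=2/(1-\vartheta)$, for any $\vartheta\in(0,1)$.
This bound is at most $1/2$ when $\vartheta=c/\log d$.

Outside $\Gamma$, the matrix $\Del$ agrees with $\bZ-(\bY-\bS'-\bL')$.
The latter has spectral norm at most $2\mu$ and entries of magnitude at most $2\lambda$.
Thus $\|\Del_{\Gamma^c}\|_2\le2\mu+4d\lambda$.
From $\Del=\cT(\Del_\Gamma)+\cT(\Del_{\Gamma^c})$ we conclude that
\[
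\|\Del\|_2\le\|\Del\|_{(t)}\le2\|\cT(\Del_{\Gamma^c})\|_{(t)}\le4\,(2r)^{(1-\vartheta)/2}(2\mu+4d\lambda).
\]
This proves the theorem.

Under the extra condition of Remark~\ref{rem:inc}, the identity $\Del=\cT(\Del)$ gives $\|\Del\|_\infty\le\|\Del\|_2/(4d)$.
Then $\|\Del_\Gamma\|_2\le\|\Del\|_2/2$, and so $\|\Del\|_2\le2(2\mu+4d\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}

\begin{proof}
The sample size gives $3\lambda\le\epsilon$, so $s_w=0$ by Assumption~\ref{as:margin}(ii).
By Theorem~\ref{thm:S}, $\delta:=\|\widehat\bS-\bS\|_2\le c'\epsilon$, where $c'$ can be made as small as we like by increasing $C$.
We have $(1-\kappa\delta)\bS\preceq\widehat\bS\preceq(1+\kappa\delta)\bS$.
The map $\bA\mapsto((\bA^{-1})_{V,V})^{-1}$ is monotone and homogeneous on positive definite matrices.
Hence $\|\bM-\bS[V]\|_2\le\kappa^2\delta<\epsilon/3$ whenever $V$ is ancestral.

By Assumption~\ref{as:margin}(i), the chosen node $i$ is terminal in $V$, so $V$ stays ancestral.
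By Assumption~\ref{as:margin}(ii), the threshold keeps exactly the parents of $i$.
The eigenvalues of $\bS[V]$ lie in $[1/\kappa,\kappa]$, so each estimated weight has error at most $C\delta\le\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:S} and~\ref{thm:B}.
In (ii), constant factors are absorbed by decreasing $c$.
For the lower bounds, note that a procedure may discard samples, so failure at a sample size $n$ implies $n^*>n$.

For (i), take $\ell=\lceil1/\zeta\rceil$ and $d=\lfloor(r/\log p)^{1/\ell}/C_*\rfloor$.
For large $p$ we have $C_*\le d\le r^\zeta$ and $(d/C_*)^\ell\ge c_\zeta r/\log p\ge\log^4p$.
The range of $n$ in Theorem~\ref{thm:edge} is thus nonempty, and its upper end gives the claim.

For (ii), take the largest $\ell$ with $(C_*d)^\ell\log p\le r$.
Then
\[
(d/C_*)^\ell\ge\Big(\frac r{C_*d\log p}\Big)^{1-2\log C_*/\log(C_*d)} .
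\]
Since $d$ is fixed and $r\ge p^\zeta$, this exceeds $r^{1-C/\log d}\log^4p$ for large $p$.
Theorem~\ref{thm:edge} applies again.

For (iii), take $d$ and $\ell$ as in (i), so that $p+dr\le2p\le s$.
Apply Theorem~\ref{thm:edge} with $\epsilon^2=(d/C_*)^\ell p/(n\log^4p)$, which is at most $rp/n\le C_*^{-2}$.
It gives $e^*(d)\ge\epsilon/2\ge c_\zeta\sqrt{rp/n}\,/\log^{5/2}p$.
Theorem~\ref{thm:weak} with $d=\lfloor c\sqrt s\rfloor$ gives $e^*(d)\ge c\sqrt{s/n}\,/\log p$.
The larger of these two bounds proves the claim.
\end{proof}

\end{document}
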